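\documentclass[abstract=true]{scrartcl}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\E{{\mathbb E}}
\def\I{{\mathbb I}}
\def\P{{\mathbb P}}
\def\V{{\mathbb V}}
\def\R{{\mathbb R}}
\def\U{{\mathbf U}}
\def\u{{\mathbf u}}
\def\sU{{\mathcal U}}
\def\sY{{\mathcal Y}}
\def\bu{{\beta_i(\u)}}
\def\hbu{{\widehat\beta_i(\u)}}
\def\loss{{L(\hat f_I,f)}}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the convergence rates of FlexCodeTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 This paper gives a short, self-contained proof of the
 convergence rates of FlexCodeTS, the time series conditional
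 density estimator of Grivol, Izbicki, Okuno and Stern.
 The rate for an arbitrary regression method is read off from
 Parseval's identity. The rate for Nadaraya-Watson regression
 takes one lemma, a variance bound, and needs no lower bound on
 the random denominator of the estimator. Both rates are proved
 under the original assumptions. The argument also bounds the
 expected loss at every sample size, and it avoids a lemma of the
 original proof that is shown to be false as stated.
 \par\vskip\baselineskip\noindent
 \textbf{Keywords:} conditional density estimation,
 orthogonal series, Nadaraya-Watson regression, strong mixing \\
 \textbf{MSC:} 62G07; 62G20; 62M10
\end{abstract}

\section{Introduction}

A forecast is most informative when it comes with a distribution.
For a time series, this calls for an estimate of the density of
the next value given past values and other covariates.
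FlexCode \citep{IzbickiLee} builds such an estimate by expanding
the density in a basis and fitting each coefficient by regression.
\citet{Grivol} adapt the method to stationary series under the
name FlexCodeTS, and state two main results. Their Theorem~7
transfers the rate of a regression method to the density estimate.
Their Theorem~13 gives an explicit rate for Nadaraya-Watson
regression with strongly mixing data.

Nearly all of the difficulty lies in the second result, because
the estimator is a ratio whose denominator is random and may
vanish. For independent data the denominator is binomial and can
be handled by direct calculation \citep[Chapter~5]{Gyorfi}.
For mixing data, \citet{Truong} show that it is large with high
probability, and \citet{Grivol} import that result. Another
approach expands the ratio
\citep{Collomb,Bosq,DoukhanLang}. In the form developed by
\citet{DoukhanLang}, it allows unbounded responses, but a mean
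square bound then requires more than two moments of the
denominator.

This paper proves both theorems using only second moments.
A local average of a bounded basis function is bounded, however
few observations it contains. Hence, its error is controlled by
the variances of two sums, and a single lemma bounds both.
The ingredients are classical and are credited in
Section~\ref{sec:comparison}. The contribution is the shorter
argument obtained by combining them.

Section~\ref{sec:method} recalls the estimator.
Section~\ref{sec:theory} states the assumptions and the two rates.
Section~\ref{sec:comparison} compares the argument with earlier
ones. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Methodology}
\label{sec:method}

One observes $(\U_1,Y_1),\ldots,(\U_T,Y_T)$, with covariates in
$\sU\subseteq\R^d$ and responses in $\sY\subseteq\R$.
The target is the density $f(y|\u)$ of $Y_t$ given $\U_t=\u$.
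Fix an orthonormal basis $(\phi_i)_{i\ge0}$ of $\mathcal L^2(\R)$
or of $\mathcal L^2(\sY)$. The coefficients of $f(\cdot|\u)$ in
this basis are regression functions:
\begin{align*}
 \bu &= \int\phi_i(y)f(y|\u)\,dy = \E[\phi_i(Y_0)\mid\U_0=\u].
\end{align*}

\begin{definition}[FlexCodeTS]
 Given an integer $I\ge1$ and estimates $\widehat\beta_i$ of
 $\beta_i$, set
 \begin{align*}
  \hat f_I(y|\u) &= \sum_{i=0}^I\hbu\phi_i(y).
 \end{align*}
\end{definition}

Write $d\P(\u)$ for integration against the law of $\U_0$.
The loss of the density estimate and the error of the $i$-th
regression are
\begin{align*}
 \loss &= \iint\big(\hat f_I(y|\u)-f(y|\u)\big)^2dy\,d\P(\u), &
 e_i &= \int\big(\hbu-\bu\big)^2d\P(\u).
\end{align*}
Below, $a_T\sim b_T$ means that $a_T$ and $b_T$ have the same
order.

\section{Theory}
\label{sec:theory}

This section states the two rates under the assumptions of
\citet{Grivol}. The first two assumptions are shared by both
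results.

\begin{assumption}[Stationarity]
 \label{ass:stationary}
 The process $(\U_t,Y_t)$ is strictly stationary.
\end{assumption}

\begin{assumption}[Smoothness in $y$]
 \label{ass:sobolev}
 Each $f(\cdot|\u)$ is square integrable and
 \begin{align*}
  \sum_{i\ge1}(\pi i)^{2s(\u)}\beta_i^2(\u) &\le c^2(\u),
 \end{align*}
 for functions $s$ and $c$ with $\gamma:=\inf_\u s(\u)>\frac12$
 and $C:=\E[c^2(\U_0)]<\infty$.
\end{assumption}

\subsection{Rate of convergence for a general regression method}

Here the regression method is arbitrary, and only its rate is
known.

\begin{assumption}[Regression convergence]
 \label{ass:regression}
 For some $r>0$, $\sup_i e_i=O_P(T^{-2r})$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~7]{Grivol}}]
 \label{thm:general}
 Assumptions~\ref{ass:stationary}, \ref{ass:sobolev} and
 \ref{ass:regression} imply
 \begin{align*}
  \loss &\le I\,O_P(T^{-2r})+O(I^{-2\gamma}).
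 \end{align*}
 In particular,
 $\loss=O_P\big(T^{-\frac{4\gamma r}{2\gamma+1}}\big)$ when
 $I\sim T^{\frac{2r}{2\gamma+1}}$.
\end{theorem}

\subsection{Rate of convergence for Nadaraya-Watson regression}

Next, each coefficient is estimated by averaging over a ball of
radius $\delta_T$.

\begin{definition}[Nadaraya-Watson regression]
 \label{def:nw}
 \begin{align*}
  \hbu &= \frac{\sum_{j=1}^T\I(\|\U_j-\u\|_2\le\delta_T)\phi_i(Y_j)}
  {\sum_{j=1}^T\I(\|\U_j-\u\|_2\le\delta_T)},
  & \text{with } 0/0:=0.
 \end{align*}
\end{definition}

Four conditions take the place of Assumption~\ref{ass:regression}.
The first controls the bias of a local average, and the second
keeps that average bounded.

\begin{assumption}[Smoothness in $\u$]
 \label{ass:lipschitz}
 The sets $\sU$ and $\sY$ are bounded and, for a constant $M_0$,
 $|f(y|\u_1)-f(y|\u_2)|\le M_0\|\u_1-\u_2\|_2$ whenever
 $y\in\sY$ and $\u_1,\u_2\in\sU$.
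\end{assumption}

\begin{assumption}[Bounded basis]
 \label{ass:basis}
 For a constant $M$, $|\phi_i|\le M$ on $\sY$ for all $i$.
\end{assumption}

The other two limit the dependence between observations.
As in the proof of \citet{Grivol}, the density bounds are
understood to be uniform in the lag.

\begin{assumption}[Bounded density]
 \label{ass:density}
 For constants $0<m_1\le m_2<\infty$, the density of $\U_0$ and
 the conditional densities of $\U_k$ given $\U_0$, $k\ge1$, exist
 and take values in $[m_1,m_2]$ on $\sU$.
\end{assumption}

\begin{assumption}[Strong mixing]
 \label{ass:mixing}
 Let $\alpha(k)$ be the supremum of $|\P(E\cap F)-\P(E)\P(F)|$
 over events $E$ determined by the process up to time $0$ and
 $F$ determined by the process from time $k$ on.
 For some $\rho\in(0,1)$, $\alpha(k)=O(\rho^k)$.
\end{assumption}

The last assertion of the next result is Theorem~13 of
\citet{Grivol}.

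\begin{theorem}
 \label{thm:nw}
 Let $\widehat\beta_i$ be given by Definition~\ref{def:nw}, and
 let Assumptions~\ref{ass:stationary}, \ref{ass:sobolev} and
 \ref{ass:lipschitz}--\ref{ass:mixing} hold. There is a constant
 $C'$ such that, for all $T,I\ge1$ and $\delta_T\in(0,1]$,
 \begin{align}
  \label{eq:risk}
  \E[\loss] &\le
  C'\left(\frac{I}{T\delta_T^d}+\delta_T^2+I^{-2\gamma}\right).
 \end{align}
 In particular, if $\delta_T\sim T^{-\frac1{2+d}}$ and
 $I\sim T^{\frac2{(2\gamma+1)(2+d)}}$, then
 \begin{align*}
  \loss &= O_P\left(
  T^{-\frac{2\gamma}{2\gamma+1+d(\gamma+1/2)}}\right).
 \end{align*}
\end{theorem}

Inequality~\eqref{eq:risk} also suggests a better tuning.
With $I\sim T^{1/(2\gamma+1+d\gamma)}$ and
$\delta_T=I^{-\gamma}$, each of its terms has the smaller order
$T^{-2\gamma/(2\gamma+1+d\gamma)}$. Anisotropic exponents of this
kind are familiar from the independent case \citep{Efromovich}.

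\section{Comparison with earlier proofs}
\label{sec:comparison}

\subsection{What is simplified and what is borrowed}

The proof of Theorem~\ref{thm:general} is one display.
It merges Lemmas~15 and~16 of \citet{Grivol} with the step that
combines them. The idea is the usual orthogonal series
decomposition, also used by \citet{IzbickiLee}, so the gain for
this theorem is only in length.

For Theorem~\ref{thm:nw} the argument itself changes.
\citet{Grivol} use five further lemmas, together with Lemmas~2,
3 and~7 of \citet{Truong}. The proof here uses one lemma and
imports no result on mixing or on kernel regression.
Three devices account for the difference.

\begin{enumerate}
 \item \textbf{No lower bound on the denominator.}
 Identity~\eqref{eq:ratio} replaces the number of observations in
 a ball by its mean. It holds for every sample, including those
 that leave the ball empty, so there is no exceptional event and
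 no higher moment to estimate. The identity is the first step of
 the ratio expansions that go back to \citet{Collomb}; see
 \citet[Chapter~3]{Bosq} and
 \citet[equation~(13)]{DoukhanLang}. The latter authors also
 point to earlier mean square bounds for bounded ratios.

 \item \textbf{No splitting of lags.}
 Each covariance has two standard bounds, one from the joint
 density and one from the inequality of \citet{Ibragimov}.
 It is customary to sum their minimum, treating short and long
 lags separately \citep{Bosq,JohannesSubbaRao}. Their geometric
 mean is already summable. The H\"older step of the original
 proof is not needed.

 \item \textbf{No analysis of the boundary.}
 The variance is expressed through the probability $p(\u)$ of the
 ball, which may be far below $\delta_T^d$ near the boundary of
 $\sU$. Only the integral of $1/p(\u)$ matters, and the covering
 argument in \citet[Chapter~5]{Gyorfi} bounds it for any bounded
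 $\sU$.
\end{enumerate}

\subsection{The supremum over the basis}

\citet{Grivol} deduce their second theorem from their first.
To do so, they assert in their Lemma~22 that Nadaraya-Watson
regression satisfies Assumption~\ref{ass:regression}.
The proof of that lemma moves a supremum over $i$ and $\u$ outside
a probability, and its conclusion can fail.

\begin{proposition}
 \label{prop:sup}
 Let $(\U_t,Y_t)$ be i.i.d.\ uniform on $[0,1]^{d+1}$, and let
 $\phi_0=1$ and $\phi_i(y)=\sqrt2\cos(\pi iy)$ for $i\ge1$.
 The assumptions of Theorem~\ref{thm:nw} hold, but
 Definition~\ref{def:nw} with $\delta_T\sim T^{-1/(2+d)}$ gives
 $\sup_i e_i\ge1-o_P(1)$.
\end{proposition}

The proposition plays no role in proving the theorems.
It explains why the proof of Theorem~\ref{thm:nw} bounds
$\E[\sum_{i\le I}e_i]$ instead of $\sup_i e_i$.

\section{Conclusions}

Both rates of FlexCodeTS follow from Parseval's identity once the
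first $I+1$ regression errors are controlled. For Nadaraya-Watson
regression, this control comes from one variance bound, an
algebraic identity and a count of cubes.

The argument also shows which hypotheses matter.
Assumption~\ref{ass:mixing} enters only through
$\sum_k\sqrt{\alpha(k)}<\infty$, and Assumption~\ref{ass:density}
only through inequality~\eqref{eq:pair}. That inequality may even
fail at finitely many lags, since each covariance in
Lemma~\ref{lemma:variance} is at most $p$ in absolute value.
This is useful when $\U_t$ contains two consecutive lags of $Y_t$,
in which case $\U_1$ shares a coordinate with $\U_0$ and has no
conditional density.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
 If $i>I$, then $(\pi i)^{2s(\u)}\ge I^{2\gamma}$. Hence, by
 Parseval's identity and Assumption~\ref{ass:sobolev},
 \begin{align}
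  \label{eq:parseval}
  \loss = \sum_{i=0}^Ie_i+\int\sum_{i>I}\beta_i^2(\u)\,d\P(\u)
  \le \sum_{i=0}^Ie_i+CI^{-2\gamma}.
 \end{align}
 The last sum is at most $2I\sup_ie_i=I\,O_P(T^{-2r})$.
 For $I\sim T^{2r/(2\gamma+1)}$, both $IT^{-2r}$ and
 $I^{-2\gamma}$ have order $T^{-4\gamma r/(2\gamma+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nw}}

For a ball $B\subset\R^d$ and a measurable function $g$ on $\sY$,
write
\begin{align*}
 p &= \P(\U_0\in B), &
 S(g) &= \sum_{j=1}^T\I(\U_j\in B)\,g(Y_j).
\end{align*}

\begin{lemma}[Variance bound]
 \label{lemma:variance}
 Under Assumptions~\ref{ass:stationary}, \ref{ass:density} and
 \ref{ass:mixing}, there is a constant $A$ such that
 $\V[S(g)]\le ATp$ for all $T$, all $B$ and all $g$ with
 $|g|\le1$.
\end{lemma}

\begin{proof}
 Let $X_j=\I(\U_j\in B)g(Y_j)$, $\kappa=m_2/m_1$ and $k\ge1$.
 The conditional density of $\U_k$ given $\U_0$ is at most
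 $\kappa$ times its marginal density, so
 \begin{align}
  \label{eq:pair}
  \P(\U_0\in B,\ \U_k\in B) &\le \kappa p^2.
 \end{align}
 Using \eqref{eq:pair} in the first line below, and
 $X_j=-1+\int_{-1}^1\I(X_j>v)\,dv$ in the second,
 \begin{align*}
  |\Cov[X_0,X_k]| &\le \E|X_0X_k|+(\E|X_0|)^2
  \le (\kappa+1)p^2, \\
  |\Cov[X_0,X_k]| &\le \int_{-1}^1\!\int_{-1}^1
  \big|\Cov[\I(X_0>v),\I(X_k>w)]\big|\,dv\,dw \le 4\alpha(k).
 \end{align*}
 The geometric mean of these bounds is
 $2p\sqrt{(\kappa+1)\alpha(k)}$. Since $\V[X_0]\le p$,
 stationarity gives
 \begin{align*}
  \V[S(g)] \le T\,\V[X_0]+2T\sum_{k\ge1}|\Cov[X_0,X_k]|
  \le Tp\Big(1+4\sum_{k\ge1}\sqrt{(\kappa+1)\alpha(k)}\Big).
 \end{align*}
 The series converges by Assumption~\ref{ass:mixing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nw}]
 For $\u\in\sU$, let $B$ be the closed ball with center $\u$ and
 radius $\delta_T$, and let $p=p(\u)$ be its probability.
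 Cover the bounded set $\sU$ by $N=O(\delta_T^{-d})$ disjoint
 cubes of diameter $\delta_T$. The cube $Q$ that contains $\u$
 lies inside $B$. Therefore $p(\u)>0$ for almost every $\u$, and,
 summing over the cubes of positive probability,
 \begin{align}
  \label{eq:cover}
  \int\frac{d\P(\u)}{p(\u)}
  \le \sum_Q\int_Q\frac{d\P(\u)}{\P(\U_0\in Q)} \le N.
 \end{align}

 Fix $\u$ with $p>0$ and let
 $b_i=\E[\phi_i(Y_0)\mid\U_0\in B]=\E[\beta_i(\U_0)\mid\U_0\in B]$.
 Then $\E[S(1)]=Tp$ and $\E[S(\phi_i)]=Tp\,b_i$. Also,
 $\hbu S(1)=S(\phi_i)$, even when $S(1)=0$. Thus,
 \begin{align}
  \label{eq:ratio}
  Tp\,\big(\hbu-b_i\big)
  = \big(S(\phi_i)-\E[S(\phi_i)]\big)
  -\hbu\big(S(1)-\E[S(1)]\big).
 \end{align}
 By Assumption~\ref{ass:basis}, both $|\phi_i|$ and $|\hbu|$ are
 at most $M$. By Lemma~\ref{lemma:variance}, each of the two terms
 on the right has mean square at most $M^2ATp$. Hence,
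 \begin{align}
  \label{eq:noise}
  \E\big[(\hbu-b_i)^2\big] &\le \frac{4M^2A}{Tp(\u)}.
 \end{align}
 Next, let $|\sY|$ be the Lebesgue measure of $\sY$.
 Jensen's inequality, Parseval's identity and
 Assumption~\ref{ass:lipschitz} give
 \begin{align}
  \label{eq:bias}
  \sum_{i\ge0}\big(b_i-\bu\big)^2
  \le \E\Big[\int\big(f(y|\U_0)-f(y|\u)\big)^2dy
  \,\Big|\,\U_0\in B\Big]
  \le |\sY|M_0^2\delta_T^2.
 \end{align}
 Combine \eqref{eq:noise} and \eqref{eq:bias} through
 $(a+b)^2\le2a^2+2b^2$, and integrate over $\u$ using
 \eqref{eq:cover}. Inequality~\eqref{eq:parseval}, which does not
 depend on Assumption~\ref{ass:regression}, then yields
 \begin{align*}
  \E[\loss] &\le \frac{8M^2A(I+1)N}{T}
  +2|\sY|M_0^2\delta_T^2+CI^{-2\gamma}.
 \end{align*}
 This proves \eqref{eq:risk}. For the stated $\delta_T$ and $I$,
 \begin{align*}
  \delta_T^2 \le I\delta_T^2 \sim \frac{I}{T\delta_T^d}
  \sim I^{-2\gamma}
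  \sim T^{-\frac{4\gamma}{(2\gamma+1)(2+d)}}
  = T^{-\frac{2\gamma}{2\gamma+1+d(\gamma+1/2)}},
 \end{align*}
 and Markov's inequality gives the rate in probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sup}}

\begin{proof}
 Here $f\equiv1$ and $\beta_i\equiv0$ for $i\ge1$, and the
 assumptions of Theorem~\ref{thm:nw} are immediate.
 By Dirichlet's simultaneous approximation theorem, for any real
 numbers $Y_1,\ldots,Y_T$ there is an integer $q\ge1$ such that
 every $qY_j$ is within $1/8$ of an integer. Then
 $\phi_{2q}(Y_j)\ge\sqrt2\cos(\pi/4)=1$ for all $j\le T$, so
 $\widehat\beta_{2q}(\u)\ge1$ whenever the ball around $\u$
 contains an observation. It follows that $\sup_ie_i\ge1-Z$,
 where $Z$ is the volume of the set of $\u\in[0,1]^d$ whose ball
 is empty. For $\delta_T\le1$, each ball contains a subcube of
 $[0,1]^d$ of side $\delta_T/(2\sqrt d)$. Therefore,
 $\E[Z]\le\exp\big(-T\delta_T^d/(2\sqrt d)^d\big)\to0$.
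\end{proof}

\end{document}
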